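# Time and Memory Needed to Divide a Large Network: An Unconditional Kesten–Stigum Barrier for Many Groups

Claude

*Autonomous unpublished manuscript*

## Abstract

Divide-and-conquer community detection begins by splitting a network into groups, and it pays off only if the split is cheap. We study the cost of this step in sparse stochastic block models with $n$ nodes and $G$ groups of size about $s=n/G$, where $G$ and $s$ both grow polynomially. A node has on average $a>1$ neighbors in its own group and $d$ neighbors in all. In the homogeneous model with constant degrees and $a^2<d$, that is, below the Kesten–Stigum threshold, we prove that every algorithm with $n^{1-\varepsilon}$ bits of working memory needs time $n^{1+c}$, for some $c>0$, to label a constant fraction of the nodes correctly. The algorithm may read all adjacency lists, adaptively and repeatedly, and no hardness conjecture is used. When $G\ge\sqrt n$ and $a^2>d$, a distributed algorithm that knows the parameters succeeds in time $n^{1+\varepsilon}$ and memory $s^{1+\varepsilon}$, so the threshold is sharp there. In an explicit window of degrees and memory sizes below the threshold, the two bounds meet and determine the optimal exponent of the running time.

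## 1 Introduction

The stochastic block model (SBM) of Holland et al. (1983) is the standard model for communities in networks, but fitting it to a very large network is expensive. Zhang, Song, Lu and Zhu (2023) observed that communities often form *groups*, with many links inside a group and few between groups. They proposed to find the groups first and then fit a block model to each group separately. For a fixed number of groups, they proved that the exact maximizer of modularity finds the groups consistently. They left a growing number of groups for future work.

Dividing saves the most when the groups are many, and then the division itself is the bottleneck. Exact modularity maximization is NP-hard, and its greedy substitute holds the whole network in memory. This raises a basic question. *When can a network be divided into its groups in nearly linear time, using much less memory than the network occupies?*

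Existing lower bounds do not answer it. Decelle et al. (2011) conjectured that, with a fixed number of communities, efficient recovery stops at the Kesten–Stigum (KS) threshold. The evidence concerns restricted classes of estimators, notably low-degree polynomials (Sohn and Wein, 2025). With more than $\sqrt n$ communities, Chin et al. (2025) showed that polynomial-time recovery is possible below the KS threshold. They proposed a lower threshold, for which Carpentier et al. (2025) gave low-degree evidence. Unconditional bounds are known for sublinear algorithms. Chiplunkar et al. (2018) proved query lower bounds for testing cluster structure, and Kapralov et al. (2026) gave clustering oracles that nearly match them. Shen et al. (2026) proved a time–space trade-off for such testing with random-walk access. These bounds are at most linear in $n$, so they say nothing about an algorithm that has time to read the whole network.

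In this paper we prove a superlinear lower bound for such algorithms. Let the number of groups $G$ and the group size $s=n/G$ be powers of $n$. Let $a>1$ and $d$ be the expected within-group and total degrees, constant or at most polylogarithmic, and put $\alpha=\lim\log a/\log d$. The KS threshold $a^2=d$ corresponds to $\alpha=1/2$. For the homogeneous model with $\alpha<1/2$, Theorem 1 shows that labeling a constant fraction of the nodes correctly with $S\le n^{1-\varepsilon}$ bits of memory takes time at least
$$
n^{1-o(1)}\min\Big\{G,\ s^{\beta/2},\ (n/S)^{\beta/(3+\beta)}\Big\},\qquad \beta=\min\{1/\alpha-2,\ 1-\alpha\}>0 .
$$
This holds even if someone who knows the true groups fills the memory in advance. To our knowledge, it is the first unconditional superlinear time lower bound for recovery in the SBM that applies to all algorithms with sublinear memory, in a regime where recovery is possible.

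To show that the bound is sharp, we analyze a distributed algorithm that grows one group at a time. For $G\ge\sqrt n$ it runs in nearly linear time and small memory above the KS threshold. Thus the KS threshold, which no longer governs polynomial time in this regime, governs nearly linear time with sublinear memory. In a window below the threshold the algorithm matches the lower bound. For example, if $a=2$, $d=5$, $s=n^{1/3}$ and $S=n^{0.4}$, the optimal running time is $n^{1.0536\ldots+o(1)}$.

Section 2 defines the network model and the model of computation. Section 3 describes the algorithm. Section 4 states the results and explains the main difficulties, and Section 5 lists what remains open. The proofs are in the Appendix. The paper is theoretical and has no numerical study.

## 2 SBM with Many Groups

Node $v\in[n]$ has a group label $g_v\in[G]$, and $s=n/G$. The parameters scale as follows.

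**Condition 1.** We have $s=n^{\sigma+o(1)}$ with $0<\sigma<1$. Either $1<a\le d$ are constants, or $a\to\infty$ and $a\le d\le(\log n)^{O(1)}$. In both cases $\log a/\log d\to\alpha\in(0,1]$.

Each group may contain communities of its own. Given all labels, nodes $u\ne v$ are linked independently with probability $P_{uv}$. The algorithm needs only the following condition, which allows any number of communities in a group, assortative or not.

**Condition 2.** For a constant $\kappa\ge1$, all group sizes lie in $[s/\kappa,\kappa s]$. Within a group $a/(\kappa s)\le P_{uv}\le\kappa a/s$, and between groups $P_{uv}\le\kappa d/n$. Uniformly in $u$,
$$\sum_{v:\,g_v=g_u}P_{uv}=(1+o(1))a,\qquad \sum_vP_{uv}\le(1+o(1))d .$$

The lower bound already holds in the simplest case, the **homogeneous model**. Here the labels are independent and uniform on $[G]$. Put $b=d-a$. Every pair of nodes receives a Poisson$(b/n)$ number of *blue* edges. Every pair within a group also receives a Poisson$(a/s)$ number of *red* edges. These numbers are independent given the labels, and the colors are not observed.

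Merging parallel edges gives the usual planted partition model. Its labels satisfy Condition 2 with probability tending to one. Letting an algorithm see the multiplicities only strengthens a lower bound.

An estimate $\hat g$ gives each node a label in $[n]$ or leaves it blank. Its *agreement* with $g$ is
$$
\max_{\pi}\ \frac1n\,\#\{v:\hat g_v=\pi(g_v)\},
$$
where $\pi$ ranges over injections $[G]\to[n]$. *Weak recovery* means that, for some constant $\eta>0$ and all large $n$, the agreement is at least $\eta$ with probability at least $1/2$.

An **algorithm with time $T$ and memory $S$** makes $T$ steps, and before each step it is in one of $2^S$ states. In a step it *queries* a node and receives that node's entire adjacency list. It may then write a label for that node to a write-only output array, overwriting any earlier one, and it moves to a new state. These choices are arbitrary functions of the step number, the state, a random string independent of the network and, once it is received, the list.

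This is the branching program model used for time–space trade-offs. It includes every randomized random-access program with read-only access to the adjacency lists, write-only output and $S$ bits of working memory. We call the algorithm *informed* if its initial state may depend arbitrarily on the network and the true labels.

## 3 A Distributed Group Detection Algorithm

### 3.1 Growing One Group

Two breadth-first searches started in the same group meet inside it once each has reached about $\sqrt s$ of its nodes. If the group is small enough, they meet there before they meet elsewhere. The meeting points can then seed two new searches, which need less depth. Collisions of this kind go back to Goldreich and Ron (2011), and comparing neighborhoods in block models to Abbe and Sandon (2015).

Fix a large integer $h$, and put $\delta=1/h$ and $q_j=\lceil s^{j\delta}\rceil$. Let $\ell_j$ and $\ell_*$ be the least integers with
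$$a^{2\ell_j}\ge s^{1-j\delta+2\delta},\qquad a^{\ell_*}\ge s^{3\delta}.$$
Put $\gamma=\max\{1,1/(2\alpha)\}$. A run keeps a set of *marked* nodes and two *fronts* $U_1,U_2$. To *advance* a front is to query its nodes, replace it by the set of their unmarked neighbors, and mark that set.

> **Algorithm 1: Distributed group detection**
>
> *Part I: One run, from a node $v$.*
> 1. Query $v$, and mark $v$ and its neighbors. Assign each neighbor to $U_1$ or $U_2$ by a fair coin.
> 2. For stage $j=0,\dots,h-3$:
>    - Advance $U_1$ and $U_2$ alternately, $\ell_j$ times each.
>    - Query both fronts. The *candidates* are the unmarked nodes adjacent to both.
>    - If there are fewer than $2q_{j+1}$ candidates, abandon the run. Otherwise let $U_1,U_2$ be disjoint sets of $q_{j+1}$ candidates each, and mark them.
> 3. Return the interior nodes of all paths from $U_1$ to $U_2$ that have length at most $2\ell_*+2$ and unmarked interior.
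>
> A run is also abandoned if it exceeds $s^{\gamma+7\delta/\alpha}$ operations or would return more than $2\kappa s$ nodes.
>
> *Part II: Combination.*
>
> 4. For $i=1,\dots,\omega G$, where $\omega$ is a large constant, make a run from a uniformly random node, with no node marked initially. Write label $i$ on every node returned.

In the *seeded variant* there is one run per group. It begins at a later stage $j_0$, from two disjoint marked sets of $q_{j_0}$ members of the group. These sets are chosen from the labels alone and stored in the initial memory.

### 3.2 Computational Cost

The cap on each run bounds the total time by $Gs^{\gamma+7\delta/\alpha}$ and the memory by $s^{\gamma+7\delta/\alpha}$, up to logarithmic factors and apart from stored seeds. The runs exchange no information, so they can be assigned to separate machines.

## 4 Theoretical Properties

### 4.1 A Time–Space Lower Bound

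Our main result is the following.

**Theorem 1.** *Consider the homogeneous model under Condition 1 with $\alpha<1/2$, and let $\beta=\min\{1/\alpha-2,\,1-\alpha\}$. Fix $\varepsilon_0,\varepsilon>0$. If $\log n\le S\le n^{1-\varepsilon_0}$ and*
$$
T\le n^{1-\varepsilon}\min\Big\{G,\ s^{\beta/2},\ (n/S)^{\beta/(3+\beta)}\Big\},
$$
*then the agreement of every informed algorithm with time $T$ and memory $S$ tends to zero in probability.*

**Remark.** The bound also applies to the total number of steps of a distributed scheme. Suppose that each worker has memory $S$ and that all messages, with their addresses, total at most $S$ bits. Some messages may come from a coordinator who knows the true groups. Store all the messages in the initial state and run the workers one after another. This gives an informed algorithm with memory $O(S)$. The order of the writes is immaterial, because the proof counts every correct write.

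The proof follows Borodin and Cook (1982) in cutting the computation into short blocks and taking a union bound over the $2^S$ states in which a block can start. Dinur (2020) used this method for finding many collisions of a random function. It requires the probability that one block labels many nodes correctly to be smaller than $2^{-S}$. Two difficulties arise.

First, a block may make far more than $\sqrt n$ queries, so the graph it explores has many cycles. We show that, once its red cycles are broken, this graph is sparse enough to satisfy an $\ell^p$ bound on path counts like that of a tree. The bound is summable when $2\le p<1/\alpha$. Such a $p$ exists exactly below the KS threshold.

Second, a block may explore some groups completely, and then its observations are far from those of any structureless graph. We therefore examine each group at the moment it has received a prescribed number of queries, and reveal it afterwards. This gives conditional probabilities that can be multiplied over groups.

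### 4.2 Recovery by the Distributed Algorithm

For constant $a$, let $\rho>0$ solve $\rho=1-e^{-a\rho}$ and put $\psi=1-e^{-a\rho}(1+a\rho)>0$. This is the probability that the root of a Poisson$(a)$ branching process has at least two children with infinite progeny. If $a\to\infty$, put $\psi=1$.

**Theorem 2.** *Assume Conditions 1 and 2, with $a,\alpha,s,\kappa$ known, and fix $\varepsilon>0$. The constants of the algorithm can be chosen so that the following hold for all large $n$.*

*(a) If $\sigma<\alpha$, Algorithm 1 uses time at most $ns^{\gamma-1+\varepsilon}$ and memory at most $s^{\gamma+\varepsilon}$. Its agreement is at least $\psi-\varepsilon$ with probability at least $1-\varepsilon$.*

*(b) If $\alpha\ge1/2$, then for every $\sigma$ the seeded variant has the same guarantee on agreement. It uses time at most $n^{1+\varepsilon}$ and memory at most $n^{1-c_0}$, where $c_0>0$ depends only on $\sigma$.*

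Here time counts all operations, not only queries. For $G>\sqrt n$, the boundary $\sigma=\alpha$ is the threshold for polynomial time proposed by Chin et al. (2025).

### 4.3 The Threshold and the Optimal Exponent

**Corollary 3.** *Consider the homogeneous model under Condition 1, with constants $1<a<d$.*

*(a) Let $\sigma\le1/2$. If $a^2>d$, then for every $\varepsilon>0$ weak recovery is possible in time $n^{1+\varepsilon}$ and memory $s^{1+\varepsilon}$. If $a^2<d$, then for every $\varepsilon_0>0$ there is $c>0$ such that it is impossible in time $n^{1+c}$ and memory $n^{1-\varepsilon_0}$.*

*(b) For informed algorithms, (a) holds for every $\sigma\in(0,1)$, with memory $n^{1-c_0}$ in place of $s^{1+\varepsilon}$.*

*(c) Suppose that $(3-\sqrt5)/2\le\alpha<1/2$ and, for some $\varepsilon_0>0$,*
$$s^{1/(2\alpha)+\varepsilon_0}\le S\le n/s^{(1+\alpha)/(2\alpha)}.$$
*Then for every $\varepsilon>0$, weak recovery with memory $S$ is possible in time $n^{1+\varepsilon}s^{1/(2\alpha)-1}$ and impossible in time $n^{1-\varepsilon}s^{1/(2\alpha)-1}$.*

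## 5 Conclusion and Future Work

For sparse homogeneous networks with at least $\sqrt n$ groups of polynomial size, the KS threshold separates those that can be divided in nearly linear time and sublinear memory from those that cannot. Below it, a short description supplied by an all-knowing coordinator does not restore nearly linear time.

Several questions remain. Theorem 1 says nothing about linear memory or a fixed number of groups, so it does not settle the conjecture of Decelle et al. (2011). Below the threshold, we do not know the optimal exponent outside the window of Corollary 3(c). For $1/2<\alpha\le\sigma$, we do not know whether nearly linear time and sublinear memory suffice without seeds.

## Appendix

Throughout, $n$ is large and paths have no repeated nodes. The letter $C$ denotes both a group label and the set of nodes that carry it. We write $x\lesssim y$ for $x\le(\log n)^{O(1)}y$. In Part A the implied constants do not depend on the algorithm.

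### A. The Lower Bound

Consider the homogeneous model with $\alpha<1/2$. Fix $p\in(2,1/\alpha)$ and $\varepsilon_1>0$, and let $n^{\varepsilon_1}\le W\le\sqrt s$. Define
$$
M=\lceil s/W\rceil,\qquad m=M^2/s,\qquad Q=\Big\lfloor\frac{n}{2W\log n}\Big\rfloor,\qquad \Delta=\lceil d\log^2n\rceil .
$$
Then
$$
m\ge s/W^2\ge1,\qquad Q/G\le M/(2\log n),\qquad Gm\lesssim Q/W. \tag{1}
$$
Since $\alpha<1/p$, there is a constant $c>0$ with $ad^{-1/p}\le e^{-3c}$. Put $\tau=e^{2c}a/d$, so that
$$\tau d^{1-1/p}\le e^{-c}. \tag{2}$$

**Lemma 4.** *Let $\xi=(\log n)^{-1/2}$. The following event $\Omega$ has probability tending to one.*

1. *Every group size is within $\sqrt s\log n$ of $s$.*
2. *Every degree is at most $\Delta$, and every ball of radius $\ell\le1/\xi$ has at most $d^\ell\log^4n$ nodes.*
3. *Every subgraph with $v\le n^{1-\varepsilon_1/2}$ nodes whose red edges form a forest has at most $(1+\xi)v$ edges.*

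**Proof.** Item 1 and the degree bound follow from Chernoff bounds.

Given labels satisfying item 1, the number of nodes at distance $\ell\ge1$ from a node is dominated by the size $X_\ell$ of generation $\ell$ of a Poisson$(d')$ branching process, where $d'=d(1+\log n/\sqrt s)$. The function $x\mapsto\log Ee^{xX_\ell}$ is the $\ell$-fold iterate of $x\mapsto d'(e^x-1)$, and $d'(e^x-1)\le d'x(1+x)$ on $[0,1]$. Start from $x=d'^{-\ell}/(3\ell)$. By induction, the $i$th iterate is at most $xd'^i(1+1/\ell)^i\le1/\ell$ for $i\le\ell$. Hence
$$P(X_\ell>3\ell d'^\ell\log^2n)\le e^{1-\log^2n}.$$
A union bound over nodes and radii gives item 2.

For item 3, note that a specified red forest with $r$ edges is consistent with the labels with probability $G^{-r}$, and that $(a/s)/G+b/n=d/n$. Put $x=\lfloor\xi v\rfloor+1$. The expected number of subgraphs with $v$ nodes and $v+x$ edges whose red edges form a forest is at most
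$$
\binom nv\frac{(v^2d/2n)^{v+x}}{(v+x)!}\le(4d)^v\Big(\frac{2dv}n\Big)^x\le n^{-\varepsilon_1x/3}.
$$
The last step uses $v\le x/\xi$ and $(4d)^{1/\xi}=n^{o(1)}$. Each $x\ge1$ arises from at most $1+1/\xi$ values of $v$, so the sum over $v$ tends to zero. ∎

A *strategy* is a deterministic adaptive rule that queries $Q$ distinct nodes. It then names sets $A_1,\dots,A_n$ of queried nodes with $\sum_i|A_i|\le Q$. Its memory is unlimited.

Let $H_t$ be the graph on $[n]$ formed by the edges seen in the first $t$ queries. Number the edges in order of discovery, breaking ties by a rule that ignores colors. A *cluster* is a component of the red subgraph of $H_t$. A red edge is *closing* if lower-numbered red edges already connect its ends. Let $D_t$ be the set of closing edges of $H_t$. The graphs $H_t-D_t$ increase with $t$, and their red edges form a forest. Define
$$
K_t(u,v)=\sum_{\text{paths from }u\text{ to }v\text{ in }H_t-D_t}\tau^{\text{length}},
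$$
where the path of length zero gives $K_t(v,v)=1$.

**Lemma 5.** *On $\Omega$, $\|K_t\|_{p\to p}\le\log^6n$ for every strategy and every $t\le Q$.*

**Proof.** Let $N_\ell$ be the matrix that counts paths of length $\ell$ in $H_t-D_t$. This graph has at most $Q(\Delta+1)\le n^{1-\varepsilon_1/2}$ non-isolated nodes. By item 3 of Lemma 4, any $r$ of its edges touch at least $r/(1+\xi)$ nodes.

By the max-flow min-cut theorem, the edge–node incidence graph therefore has a fractional matching that gives every edge total weight $1/(1+\xi)$. Every fractional matching in a bipartite graph is an average of matchings. So there is a random subgraph that contains each edge with probability at least $1-\xi$ and is oriented with out-degrees at most one. A path of length at most $\ell_0=\lfloor1/(2\xi)\rfloor$ lies in this subgraph with probability at least $1/2$.

In the oriented subgraph we argue as in Haagerup's (1979) inequality. Let $f$ send each node to its out-neighbor, where one exists. A path of length $\ell\le\ell_0$ from $u$ to $v$ follows the orientation for $i$ steps and opposes it for the remaining $\ell-i$ steps, for some $i$. Its path matrix is thus at most, entrywise,
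$$\sum_{i=0}^\ell 1\{f^i(u)=f^{\ell-i}(v)\}.$$
Up to the order of rows and columns, the $i$th term is a direct sum of all-ones blocks. Each has at most $d^i\log^4n$ rows and $d^{\ell-i}\log^4n$ columns. An $x\times y$ all-ones block has norm $x^{1/p}y^{1-1/p}$. As $p\ge2$, each term has norm at most $d^{\ell(1-1/p)}\log^4n$.

Averaging over the subgraph gives $\|N_\ell\|_{p\to p}\le d^{\ell(1-1/p)}\log^5n$ for $\ell\le\ell_0$. Since $N_{\ell+\ell'}\le N_\ell N_{\ell'}$ entrywise, for every $\ell$ we have
$$\|N_\ell\|_{p\to p}\le d^{\ell(1-1/p)}(\log^5n)^{1+\ell/\ell_0}.$$
Finally $(\log^5n)^{1/\ell_0}\to1$, so (2) gives $\sum_\ell\tau^\ell\|N_\ell\|_{p\to p}=O(\log^5n)$. ∎

Call a group $C$ *full* if it receives at least $M$ queries. Let $t(C)$ be the time of its $M$th query if it is full, and $t(C)=Q$ otherwise. Put $j_*=12\Delta^2m$. Call $C$ *cyclic* if it contains more than $j_*$ closing edges at time $t(C)$.

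**Lemma 6.** *For every strategy and every integer $Z\ge1$, the probability that $\Omega$ holds and at least $Z$ groups are cyclic is at most $n^{-Zm}$.*

**Proof.** Condition on labels satisfying item 1 of Lemma 4, and fix $Z$ groups. The number of closing edges in a group is the cycle rank of its explored red graph, so it does not depend on the order of the edges. We may therefore expose the new red edges of each query one at a time. Their far ends are independent and uniform among the unqueried nodes of the group. Up to time $t(C)$ there are at least $s/2$ such nodes in $C$.

In each of the $Z$ groups, consider the first $M\Delta$ red edges exposed up to time $t(C)$. On $\Omega$ there are no others. Such an edge can close a cycle only if its far end lies on an earlier red edge. This has conditional probability at most $2M\Delta/s$.

The total number of these events is dominated by a binomial variable with mean $2Z\Delta^2m=Zj_*/6$. It reaches $Zj_*$ with probability at most $2^{-Zj_*}$. A union bound over at most $G^Z$ choices of groups finishes the proof. ∎

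Let $k=\lceil m(\log n)^{c_1}\rceil$, where the constant $c_1\ge1$ is chosen in the next proof. A *target* for $C$ is the set of nodes queried by time $t(C)$ or, if $t(C)=Q$, any of the sets $A_i$. Call $C$ *lucky* if it is not cyclic and some target $A$ satisfies
$$
|A\cap C|>\Big(\frac{|A|}G+k^{1-1/p}y\Big)\log n,\qquad\text{where } y=\big\lceil\|1_C\,K_{t(C)}1_A\|_p\big\rceil. \tag{3}
$$
Here $1_CK1_A$ is the vector $K1_A$ restricted to $C$.

**Lemma 7.** *For every strategy and every integer $1\le Z\le G/\log n$, the probability that $\Omega$ holds and at least $Z$ groups are lucky is at most $n^{-Zm}$.*

**Proof.** *Step 1: certificates.* A certificate lists the following data for $l=1,\dots,Z$:

- distinct labels $C_l$ and times $t_1\le\dots\le t_Z\le Q$;
- the name of a set $A^{(l)}$, which is either the set queried by time $t_l$ or, if $t_l=Q$, one of the $A_i$;
- an integer $y_l\in[n]$;
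- a set $J_l\subset[n]$ of at most $j_*$ edge numbers.

There are at most $(n+1)^{(j_*+4)Z}$ certificates. Fix one and put $J=\bigcup_lJ_l$. Define $K_t^*$ like $K_t$, but in the graph $H_t^*=H_t-D_t-J$. Let $E_l$ be the event that the following hold at time $t_l$.

(a) The size of $C_l$ is within $\sqrt s\log n$ of $s$.

(b) The clusters in $C_l$ that contain a queried node have total size at most $M(\Delta+1)$. The closing edges in $C_l$ are exactly $J_l$, and no other red edge in $C_l$ belongs to $J$.

(c) $\|1_{C_l}K^*_{t_l}1_{A^{(l)}}\|_p\le y_l$.

(d) $|A^{(l)}\cap C_l|>(|A^{(l)}|/G+k^{1-1/p}y_l)\log n$.

Suppose that $\Omega$ holds and $Z$ groups are lucky. Record their true times, targets, values of $y$ and closing edges. This is a certificate, since $Q\Delta\le n$ and $1\le y\le n$ by Lemma 5. For it $H_t^*=H_t-D_t$, and all the $E_l$ occur.

Let $\mathcal F_l$ be generated by the queries and answers up to time $t_l$, the set $D_{t_l}\setminus J$, the node sets $C_1,\dots,C_{l-1}$, and the colors of the edges of $H_{t_l}$ inside each of those groups. It determines $H^*_{t_l}$, $A^{(l)}$ and $E_1,\dots,E_{l-1}$. We will show that on $E_1\cap\dots\cap E_{l-1}$,
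$$P(E_l\mid\mathcal F_l)\le\Gamma e^{-2k}, \tag{4}$$
where $\log\Gamma\lesssim m$ and $\Gamma$ does not depend on $k$. Choose $c_1$ so that $\Gamma(n+1)^{j_*+4}\le e^k$. Multiplying (4) over $l$ and summing over certificates then gives the bound $e^{-Zk}\le n^{-Zm}$.

*Step 2: the probability of a red forest.* Write $C=C_l$ and $A=A^{(l)}$. Call the labels other than $C_1,\dots,C_{l-1}$ *free*. Their number is $G'\ge G(1-1/\log n)$.

A *configuration* is a coloring of $H_{t_l}$ together with a labeling of all nodes that is constant on clusters. As in the coupling of Edwards and Sokal (1988), we work with labels and colors jointly. The Poisson likelihood shows that, given $\mathcal F_l$, each configuration compatible with $\mathcal F_l$ has probability proportional to
$$
(a/s)^{\#\text{red}}\,(b/n)^{\#\text{blue}}\,e^{-(a/s)\Phi}. \tag{5}
$$
Here $\Phi$ counts the pairs of nodes with equal labels of which at least one is queried. Adaptivity adds no factor, because each query is a function of the earlier answers.

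Let $F$ be a forest in $H^*_{t_l}$ with $f$ edges and $r$ trees, each containing a queried node. Let $B_F$ be the event that (a) and (b) hold, $F$ is red and lies in $C$, and its trees lie in different clusters. We claim that
$$
P(B_F\mid\mathcal F_l)\le\Gamma\,G'^{-r}(e^{-c}\tau)^{f}. \tag{6}
$$

Take a configuration in $B_F$, and let $U$ be the union of the $r$ clusters that meet $F$. Modify the configuration in three moves.

1. Recolor $J_l$ blue. The clusters do not change, and those in $C$ become trees.
2. Recolor any set $F'$ of edges of $F$ blue. This splits $U$ into $r+|F'|$ clusters.
3. Give each of these clusters any free label.

The set of closing edges loses exactly $J_l$, and the revealed groups are untouched. So the result is compatible with $\mathcal F_l$. The result also determines the original configuration and all the choices made. Indeed, $F'$ is the set of blue edges of $F$, and the original is restored by coloring $F\cup J_l$ red and giving label $C$ to the clusters that meet $F$.

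The modification multiplies (5) by
$$\big(b/(aG)\big)^{|J_l|+|F'|}\,e^{-(a/s)(\Phi'-\Phi)},$$
where $\Phi'$ is the new value of $\Phi$. We bound the mean of $\Phi'-\Phi$ when the labels in move 3 are independent and uniform.

- The contribution of pairs inside $U$ cannot increase.
- A queried node of $U$ formed $|C|-|U|$ counted pairs with nodes outside $U$. Its new mean is at most the average size of a free group. By (a) for the earlier groups, that average is at most $s+\sqrt s\log n$.
- An unqueried node of $U$ forms on average at most $Q/G'\le M$ counted pairs with nodes outside $U$.

Since $|U|\le M(\Delta+1)$ and $M\ge\sqrt s$, the mean of $\Phi'-\Phi$ is at most
$$|U|\big(2\sqrt s\log n+|U|+M\big)\lesssim M^2.$$
By Jensen's inequality, the mean of $e^{-(a/s)(\Phi'-\Phi)}$ is at least $1/\Gamma_0$, where $\log\Gamma_0\lesssim m$. Summing over all modifications of all configurations in $B_F$ gives
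$$
1\ge P(B_F\mid\mathcal F_l)\,\Gamma_0^{-1}\Big(\frac b{aG}\Big)^{|J_l|}G'^{\,r}\Big(1+\frac{bG'}{aG}\Big)^{f}.
$$
We have $aG/b\le n$, because $d>a^2$ and $a$ is bounded away from one. Also
$$\Big(1+\frac{bG'}{aG}\Big)^{-1}\le\frac G{G'}\cdot\frac ad\le e^{-c}\tau .$$
Thus (6) holds with $\Gamma=\Gamma_0n^{j_*}$.

*Step 3: a high moment.* We use a tree-graph expansion in the manner of Aizenman and Newman (1984). Suppose that (a)–(c) hold. By (b), the non-closing red edges in $C$ form a forest contained in $H^*_{t_l}$.

Given $(u_1,\dots,u_k)\in(A\cap C)^k$, build a subforest in $k$ moves. If the cluster of $u_i$ contains no earlier $u_j$, add $u_i$ as a new tree. Otherwise add the path in the red forest that leads from the current subforest to $u_i$, possibly of length zero. The moves determine the tuple. The final forest $F$ satisfies $B_F$, and by (c) its node set $V(F)$ satisfies
$$\|1_{V(F)}K^*_{t_l}1_A\|_p\le y_l. \tag{7}$$

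Now sum (6) over all sequences of such moves in $H^*_{t_l}$ whose final forest satisfies (7) and has $f$ edges. Give a new tree weight $1/G'$ and a path weight $\tau^{\text{length}}$. At each move the new trees have total weight at most $|A|/G'$. The current forest has at most $f+k$ nodes. So by (7) and Hölder's inequality, the paths from it to $A$ have total weight at most $(f+k)^{1-1/p}y_l$. Therefore
$$
\begin{aligned}
E\big[|A\cap C|^k\,1_{\text{(a),(b),(c)}}\mid\mathcal F_l\big]
&\le\Gamma\sum_{f\ge0}e^{-cf}\Big(\frac{|A|}{G'}+(f+k)^{1-1/p}y_l\Big)^k\\
&\le\Gamma\,c_2^{\,k}\Big(\frac{|A|}G+k^{1-1/p}y_l\Big)^k
\end{aligned}
$$
for a constant $c_2$. The last step uses $1+f/k=O(e^{cf/(2k)})$. Markov's inequality and (d) give $P(E_l\mid\mathcal F_l)\le\Gamma(c_2/\log n)^k$, which implies (4). ∎

**Lemma 8.** *Let $\beta_p=\min\{p-2,\,1-1/p\}$. On $\Omega$, for every strategy and every injection $\pi$,*
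$$
\sum_{C\text{ neither cyclic nor lucky}}|A_{\pi(C)}\cap C|\lesssim QW^{-\beta_p}+Q/G .
$$

**Proof.** Let $C$ be full and neither cyclic nor lucky. Then (3) fails for the set queried by time $t(C)$, which has $M$ nodes in $C$. By (1), the corresponding $y$ is at least $M/(2k^{1-1/p}\log n)$. The norm in the definition of $y$ is at least one, so it is at least $y/2$.

Let $V_Q$ be the set of all queried nodes. Since $K_t$ increases with $t$, we get $\|1_CK_Q1_{V_Q}\|_p^p\gtrsim M^p/m^{p-1}$. By Lemma 5, the sum of the left side over all groups is $\lesssim Q$. Each group has at most $2s$ nodes, so the number of nodes in these full groups is
$$\lesssim sQm^{p-1}/M^p=Q(M/s)^{p-2}\lesssim QW^{-(p-2)}.$$

If $C$ is not full, cyclic or lucky, then (3) fails for $A=A_{\pi(C)}$. Lemma 5 gives
$$|A\cap C|\lesssim|A|/G+m^{1-1/p}|A|^{1/p}.$$
As $\pi$ is injective, the sizes of these sets sum to at most $Q$. By Hölder's inequality and (1), the total over these groups is
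$$\lesssim Q/G+(Gm)^{1-1/p}Q^{1/p}\lesssim Q/G+QW^{-(1-1/p)}. \qquad ∎$$

**Proof of Theorem 1.** Take $W=\min\{\sqrt s,(n/S)^{1/(3+\beta)}\}$, which is at least $n^{\varepsilon_1}$ for some $\varepsilon_1>0$. The hypothesis reads $T\le n^{1-\varepsilon}\min\{G,W^\beta\}$. Choose $p\in(2,1/\alpha)$ with $\beta_p>\beta-\varepsilon$. Put $Z=\lceil S/m\rceil$. By (1),
$$s(Z-1)\le SW^2\le nW^{-1-\beta}\lesssim QW^{-\beta}. \tag{8}$$
In particular $Z\le G/\log n$.

Fix the random string, and cut the computation into $\lceil T/Q\rceil\le n^2$ blocks of at most $Q$ steps. A block and a starting state define a strategy. It simulates the block, skips repeated queries, and adds queries to reach $Q$. Its set $A_i$ consists of the nodes on which the block writes label $i$.

There are at most $n^22^S$ such strategies, and none depends on the network. Apply Lemmas 6 and 7 to each. Outside an event of probability at most
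$$P(\Omega^c)+2n^22^Sn^{-S}=o(1),$$
$\Omega$ holds and every one of them has at most $Z-1$ cyclic groups and at most $Z-1$ lucky groups. This includes the strategies that the algorithm actually follows, however its initial state was chosen.

On this event, (8) and Lemma 8 show that, for every injection $\pi$, each block writes $\pi(g_v)$ on $\lesssim Q(W^{-\beta_p}+1/G)$ nodes $v$. Since $W\le\sqrt n$, we have $W^{\beta-\beta_p}\le n^{\varepsilon/2}$. The number of correctly labeled nodes is therefore
$$\lesssim(T+Q)(W^{-\beta_p}+1/G)\le2n^{1-\varepsilon/2}+2n^{1-\varepsilon_1}.$$
So the agreement tends to zero. All bounds are uniform in the random string. ∎

### B. The Algorithm

**Proof of Theorem 2.** In case (a), put $y=0$. In case (b), fix a rational $y\in(\sigma,1)$, take $h$ such that $yh$ is an integer, and start at stage $j_0=yh$. In both cases
$$4\mu:=1-\sigma-(1-y)\sigma(1/\alpha-1)>0 .$$
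We take $\delta$ small in terms of $\mu,\alpha,\sigma$ and $\varepsilon$. Then at every stage that is used,
$$(d/a)^{2\ell_j}\,s/n\le n^{-3\mu}. \tag{9}$$
The time and memory bounds follow from Section 3.2. In case (b), the seeds occupy $n^{1-\sigma(1-y)+o(1)}$ bits and a run occupies at most $n^{(1+\sigma)/2}$ bits.

It remains to bound the agreement. Consider one run started in a group $C$, at first without the caps. Call the nodes of $U_1\cup U_2$ at the start of a stage, or of line 3, its *seeds*. Seeds, current fronts and unmarked nodes have not yet been queried. Edges between unqueried nodes are independent of the history of the run. Below, "w.h.p." means with probability tending to one. W.h.p. all degrees are $n^{o(1)}$.

*Step 1: path counts.* Let $1\le\ell=O(\log n)$. Between two given nodes, the expected numbers of paths of length $\ell$ that stay in one group, and that do not, are at most
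$$n^{o(1)}a^\ell/s\qquad\text{and}\qquad n^{o(1)}d^\ell/n \tag{10}$$
respectively. For the first, bound the probability of the last edge by $\kappa a/s$ and sum over the other edges using the row sums in Condition 2. For the second, choose the position of an edge between groups, bound its probability by $\kappa d/n$, and sum from both ends.

By (9) and (10), the expected number of nodes of $C$ marked while advancing in stage $j$ is at most $n^{o(1)}q_ja^{\ell_j}\le s^{1-\delta/2+o(1)}$. So w.h.p. at most $s^{1-\delta/4}$ nodes of $C$ are ever marked.

The expected cost of stage $j$ is at most $n^{o(1)}q_jd^{\ell_j}\le s^{\gamma+\delta/\alpha+o(1)}$. Line 3 enumerates the paths from $U_1$, at expected cost at most $s^{1+6\delta/\alpha+o(1)}$. So w.h.p. the cap on operations is not reached.

*Step 2: few nodes come from other groups.* Suppose that at most $n^{-\mu}q_j$ seeds of stage $j$ lie outside $C$. A candidate outside $C$ is the midpoint of a path of length $2\ell_j+2$ between two seeds. This path is not contained in $C$, and its nodes were unqueried at the start of the stage. By (9) and (10), the expected number of such paths is at most
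$$n^{o(1)}\frac{q_j^2a^{2\ell_j}}s\big(n^{-2\mu}+n^{-3\mu}\big)\le q_{j+1}\,n^{\delta-2\mu+o(1)}.$$
So w.h.p. at most $n^{-\mu}q_{j+1}$ of the next seeds lie outside $C$.

In case (b) the first seeds all lie in $C$. In case (a), two neighbors of $v$ share a group other than $C$ with probability $O(d^2/G)$. Apart from this event, every path above at stage 0 uses an edge between groups, and the same estimate holds. The conclusion therefore holds w.h.p. at all stages that are completed.

In line 3, the expected number of paths not contained in $C$ is then at most
$$n^{o(1)}s^{2-4\delta}\big(n^{-2\mu}s^{6\delta-1}+s^{6\delta/\alpha}/n\big)\le s\,n^{-\Omega(1)}.$$
So w.h.p. the run returns at most $s/\log n$ nodes outside $C$, and the cap on its output is not reached.

*Step 3: the fronts grow.* Suppose that a front has $Y$ nodes in $C$ and that $O(s^{1-\delta/4})$ nodes of $C$ are marked. The number of nodes of $C$ in the next front is a sum of independent indicators. By Condition 2 its mean is at least $(1-o(1))aY$. By a Chernoff bound it is at least $a^{1-\delta/4}Y$, except with probability $e^{-\Omega(aY)}$. Summing over successive advances, the front keeps growing at this rate, except with a probability that tends to zero as $aY\to\infty$.

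For $j\ge1$, both fronts start with at least $q_j/2$ nodes of $C$. W.h.p. they end with $\Omega(q_ja^{\ell_j}s^{-\delta/4})$ nodes of $C$. An unmarked node of $C$ is adjacent to a front with $Y$ nodes in $C$ with probability at least $aY/(2\kappa s)$, independently over nodes and over the two fronts. So the number of candidates in $C$ has mean $\Omega(q_{j+1}s^{\delta/2})$, and w.h.p. the stage succeeds.

To start from a single node we need a definition. For constant $a$, call $z\in C$ *good* if, in the graph on $C$, its ball of radius $r+1$ is a tree in which two neighbors of $z$ each have at least $R$ descendants at depth $r+1$. Call these neighbors its *witnesses*. The constants $R$ and $r$ appear only in the analysis.

By Condition 2 and Poisson approximation, balls of fixed radius around finitely many given nodes of $C$ converge jointly to those of independent Poisson$(a)$ branching processes. Hence goodness is asymptotically independent over such nodes. For any $R$, its limiting probability tends to $\psi$ as $r\to\infty$. By (10), the corresponding balls in the whole network are also trees w.h.p.

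If $a\to\infty$, call $z$ good if it has two neighbors in $C$, take these as witnesses, and put $R=1$ and $r=0$. Then a given node is good w.h.p.

Suppose that $v$ is good and that the coins separate its witnesses. After $r$ advances both fronts have at least $R$ nodes of $C$, and the growth bound applies to stage 0. The probability that this happens and the run is still abandoned can be made arbitrarily small by taking $aR$ large.

*Step 4: line 3 covers the good nodes.* Condition on reaching line 3 with the properties above. The unmarked part of $C$ omits only $o(s)$ nodes, and its edges are unexposed. So Step 3 applies to the graph on this part.

From a good node $z$ of that graph, grow disjoint fronts from its two witnesses, alternately, to depth $\ell_*$. W.h.p. this visits at most $s^{4\delta}$ nodes. Both fronts end with at least $s^{5\delta/2}$ nodes, except with arbitrarily small probability when $aR$ is large.

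Each $U_i$ has at least $s^{1-2\delta}/2$ nodes in $C$. So the $i$th front has no edge to $U_i$ with probability at most $\exp(-\Omega(s^{\delta/2}))$. If both edges exist, $z$ is returned.

By Chebyshev's inequality, the fraction of good nodes concentrates near its mean, which can be made arbitrarily close to $\psi$. Markov's inequality controls the fraction of good nodes that are missed. Since $R$ and $r$ are at our disposal, w.h.p. at least $(\psi-\varepsilon/2)|C|$ nodes of $C$ are returned.

*Step 5: combination.* Call an output *accurate* if it contains at least $(\psi-\varepsilon/2)|C|$ nodes of the starting group $C$ and at most $s/\log n$ other nodes. We have shown that a run returns an inaccurate set with probability $o(1)$.

There are $O(G)$ runs, and each returns $O(s)$ nodes. So w.h.p. the inaccurate outputs, together with the parts of accurate outputs outside their groups, contain $o(n)$ nodes. Apart from these nodes, the last accurate run started in a group determines the final label of every node that it returns.

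In case (b), each run returns an accurate set w.h.p. In case (a), a given group receives any prescribed number $N$ of distinct starts with probability close to one, if $\omega$ is large. With probability at least $1-(1-\psi/4)^N-o(1)$, one of the first $N$ is good and has its witnesses separated. Choose $N$ and $\omega$ large, and then $R$ and $r$ large if $a$ is constant. By Steps 3 and 4, the probability that the group has no accurate run is then as small as we wish.

By Markov's inequality, with probability at least $1-\varepsilon/2$ the groups without an accurate run contain at most $\varepsilon n/4$ nodes. Different groups receive different labels, so the agreement is at least $\psi-\varepsilon$ with probability at least $1-\varepsilon$. ∎

**Proof of Corollary 3.** In (a), $a^2>d$ gives $\sigma\le1/2<\alpha$ and $\gamma=1$, so Theorem 2(a) applies. The positive half of (b) is Theorem 2(b). If $a^2<d$ and $S=n^{1-\varepsilon_0}$ with $\varepsilon_0<1$, all three terms of the minimum in Theorem 1 are positive powers of $n$. This gives the negative halves of (a) and (b).

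In (c), the lower bound on $\alpha$ is equivalent to $1/\alpha-2\le1-\alpha$, so $\beta=1/\alpha-2$. The range of $S$ forces $\sigma<2\alpha/(2+\alpha)<\alpha$. Theorem 2(a) therefore applies with $\gamma=1/(2\alpha)$, and its memory is at most $S$ when its $\varepsilon$ is small.

For the lower bound, the upper limit on $S$ gives $(n/S)^{1/(3+\beta)}\ge\sqrt s$, and $G\ge s\ge s^{\beta/2}$. So the minimum in Theorem 1 equals $s^{\beta/2}=s^{1/(2\alpha)-1}$. ∎
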